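\documentclass[11pt]{article}
\usepackage[textwidth=6.5in,textheight=8.6in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\V}{\mathbb V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
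\newcommand{\bfx}{\mathbf x}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diag}{Diag}

\title{\Large\bf A Short Convergence Proof for a Second-Order Method of Multipliers in Nonlinear Conic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Zhu and Zhao proved that a second-order method of multipliers for nonlinear conic programming converges locally at a superlinear rate, with a fixed penalty parameter and without strict complementarity. We give a short proof of their theorem, both in its abstract form and for nonlinear, second-order cone and semidefinite programs under constraint nondegeneracy and the strong second-order sufficient condition. The abstract form follows by eliminating the primal variable from one expansion of the gradient of the augmented Lagrangian. Its assumptions are then verified for the three classes at once, from one operator identity. We need neither an implicit function theorem nor a description of the generalized Jacobians of the projection. The same argument gives a quadratic rate when the Hessians of the data are locally Lipschitz.
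\end{abstract}

{\small
\noindent{\bf Keywords.} augmented Lagrangian, second-order multiplier update, superlinear convergence, Schur complement, Jordan product

\smallskip
\noindent{\bf AMS Subject Classification.} 65K05, 49J52, 90C22, 90C30}

\section{Introduction}
Let $\cX$ and $\cZ$ be Euclidean spaces, and let $K\subseteq\cZ$ be a closed convex cone that coincides with its dual cone. Given maps $f:\cX\to\R$, $h:\cX\to\R^m$ and $g:\cX\to\cZ$ of class $C^2$, we study the problem
\begin{equation}\label{op}
\min_{x\in\cX} f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\in K.
\end{equation}
With $\Pi_K$ the metric projection onto $K$, its augmented Lagrangian for a parameter $c>0$ is
\[
\cL_c(x,\lambda,\mu):=f(x)-\langle\lambda,h(x)\rangle+\frac c2\|h(x)\|^2
+\frac1{2c}\big(\|\Pi_K(\mu-cg(x))\|^2-\|\mu\|^2\big).
\]

The method of multipliers of Hestenes \cite{hestenes} and Powell \cite{powell} minimizes $\cL_c$ in $x$ and then takes a gradient step on the resulting dual function. For equality constraints, Buys \cite{buys} and Bertsekas \cite{bertsekas} studied a Newton step in its place. Under conic constraints the dual function need not be twice differentiable. A generalized Newton step was analyzed by Chen and Liao \cite{chenliao} for nonlinear programming (NLP), and by Chen, Zhu and Zhao \cite{czz} for problem \eqref{op}. The main theorem of \cite{czz} has two parts. First, two abstract assumptions imply local superlinear convergence \cite[Theorem 3.6]{czz}. Second, constraint nondegeneracy and the strong second-order sufficient condition imply these assumptions for NLP, nonlinear second-order cone programming (NLSOCP) and nonlinear semidefinite programming (NLSDP) \cite[Proposition 4.4, Theorems 5.4 and 6.4]{czz}.

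The proof in \cite{czz} is the only one we know of. Its first part starts from the semismoothness of the solution map of the subproblem, due to Sun, Sun and Zhang \cite{ssz}. Two appendices then compute directional derivatives of this map and compare several choices of generalized Jacobian. In the second part, the NLP case is quoted from \cite{chenliao}, and the first assumption for the other two cases is quoted from earlier work, including \cite{liuzhang,ssz}. The second assumption is checked cone by cone from explicit formulas for the Bouligand subdifferential of $\Pi_K$. Later work on strong variational sufficiency \cite{wdzz,mtw} characterizes the definiteness required in the first assumption by means of second-order variational analysis.

In this paper we prove both parts, including the quoted ingredients that they need, from two observations.
\begin{itemize}
\item The Newton operator of the method is a Schur complement of a generalized Hessian of $\cL_c$ in the primal and dual variables together. The required Newton estimate therefore follows from an expansion of $\nabla\cL_c$ by one block elimination. The solution map of the subproblem is never differentiated.
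\item For the three classes of cones, $\Pi_K(\zeta)\circ(\Pi_K(\zeta)-\zeta)=0$ for a bilinear product $\circ$. Differentiating this relation gives a linear identity, \eqref{key} below, from which both abstract assumptions follow. The cones are distinguished only in a coordinate computation that does not involve the projection.
\end{itemize}
Apart from textbook facts, the only result we quote is the strong semismoothness of $\Pi_K$ for these cones, which is a standing hypothesis in \cite[Section 3]{czz}.

Both observations have predecessors. For equality constraints, the link between the second-order update and Newton's method on the primal--dual system is classical \cite{tapia,bertsekas}. Dhingra, Khong and Jovanovi\'c \cite{dkj} use the joint generalized Hessian and its Schur complement in a primal--dual method for convex composite problems. That formal implicit differentiation gives a usable generalized derivative is the theme of nonsmooth implicit function theorems such as those in \cite{gowda,blps}, although we need no such theorem. Multiplication operators of the product $\circ$ were used to differentiate the matrix absolute value by Sun and Sun \cite{sunsun}. Jordan algebras also underlie the description of the generalized Jacobian of $\Pi_K$ in \cite{ktx}, and the analysis of the first-order method under strict complementarity in \cite{lff}.

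Section \ref{sec2} fixes the notation and lists the facts we use about projections. Section \ref{sec3} proves the abstract theorem, and Section \ref{sec4} verifies its assumptions. Section \ref{sec5} concludes, and Appendix \ref{app} contains the coordinate computation.

\section{Notation and preliminaries}\label{sec2}
\subsection{Notation}
We write $\cJ F$ for the derivative of a map $F$, $\nabla F$ for its adjoint, $I$ for an identity operator, and $\B_\varepsilon(u)$ for an open ball. The tangent cone to $K$ at $a$ is $\cT_K(a)$. For a convex cone $D$ we have $\lin D=D\cap(-D)$ and $\aff D=D-D$. If $F$ is locally Lipschitz, $\partial_BF(u)$ is the set of all limits of $\cJ F(u^k)$ along points of differentiability $u^k\to u$.

To treat the two constraints together, put
\[
y:=(\lambda,\mu),\qquad w:=(x,y),\qquad G:=(h,g),\qquad \Pi(y):=(\lambda,\Pi_K(\mu)).
\]
Thus $\Pi$ is the projection onto $\R^m\times K$, and $\partial_B\Pi(y)$ consists of the operators $U=\diag(I,W)$ with $W\in\partial_B\Pi_K(\mu)$. The Lagrangian and the augmented Lagrangian are
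\[
\cL_0(w)=f(x)-\langle y,G(x)\rangle,\qquad
\cL_c(w)=f(x)+\frac1{2c}\big(\|\Pi(y-cG(x))\|^2-\|y\|^2\big).
\]

\subsection{The projection operator}
The following facts are standard.
\begin{itemize}
\item[(P1)] One has $b=\Pi_K(\zeta)$ if and only if $b\in K$, $b-\zeta\in K$ and $\langle b,b-\zeta\rangle=0$. The map $\Pi$ is nonexpansive and is the gradient of $\frac12\|\Pi(\cdot)\|^2$.
\item[(P2)] The mapping $\partial_B\Pi$ is upper semicontinuous with nonempty compact values. Every $U\in\partial_B\Pi(z)$ is self-adjoint and satisfies $0\preceq U\preceq I$ \cite[Proposition 1]{msz}.
\item[(P3)] For any $z,z'$, one has $\Pi(z')-\Pi(z)=U(z'-z)$ for some convex combination $U$ of elements of $\bigcup_{\zeta\in[z,z']}\partial_B\Pi(\zeta)$. This is the mean value theorem \cite[Proposition 2.6.5]{clarke}.
\end{itemize}
Semismoothness of $\Pi_K$ will be used only through the following part of its definition: for each $\bar z$,
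\begin{equation}\label{ss}
\Pi(z)-\Pi(\bar z)-U(z-\bar z)=o(\|z-\bar z\|)\quad\text{as }z\to\bar z,\text{ uniformly in }U\in\partial_B\Pi(z).
\end{equation}
Under strong semismoothness the remainder is $O(\|z-\bar z\|^2)$. The projections onto positive semidefinite cones \cite{sunsun} and second-order cones \cite[Proposition 4.3]{css} are strongly semismooth, and hence so are those onto finite products of such cones.

\section{The second-order method of multipliers}\label{sec3}
In this section $\Pi_K$ is assumed to be semismooth. Fix a solution $w^*=(x^*,y^*)$, $y^*=(\lambda^*,\mu^*)$, of the Karush--Kuhn--Tucker system
\[
\nabla_x\cL_0(w^*)=0,\quad h(x^*)=0,\quad g(x^*)\in K,\quad\mu^*\in K,\quad\langle\mu^*,g(x^*)\rangle=0.
\]
For $c>0$ let $z_c(w):=y-cG(x)$ and $p_c(w):=\Pi(z_c(w))$. By (P1),
\begin{equation}\label{grad}
\nabla\cL_c(w)=\begin{pmatrix}\nabla_x\cL_0(x,p_c(w))\\ c^{-1}(p_c(w)-y)\end{pmatrix},
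\qquad p_c(w^*)=y^*,\qquad\nabla\cL_c(w^*)=0.
\end{equation}
Differentiating $\nabla\cL_c$ formally, with an operator $U$ in place of the derivative of $\Pi$, gives
\[
\cH_c(w,U):=\begin{pmatrix}\cA_c(w,U)&-\nabla G(x)U\\-U\cJ G(x)&-c^{-1}(I-U)\end{pmatrix},
\]
where $\cA_c(w,U):=\nabla^2_{xx}\cL_0(x,p_c(w))+c\nabla G(x)U\cJ G(x)$. When this block is invertible, its Schur complement is
\begin{equation}\label{schur}
V_c(w,U):=-U\cJ G(x)\cA_c(w,U)^{-1}\nabla G(x)U-c^{-1}(I-U).
\end{equation}
In this notation, the two assumptions of \cite{czz} read as follows.

\begin{assumption}\label{a1}
{\rm(i)} The point $x^*$ has no multiplier other than $y^*$.
{\rm(ii)} There are $\bar c,\eta>0$ such that $\cA_c(w^*,U)\succeq\eta I$ for all $c\ge\bar c$ and $U\in\partial_B\Pi(z_c(w^*))$.
\end{assumption}

\begin{assumption}\label{a2}
One has $V_c(w^*,U)\prec0$ for all $c\ge\bar c$ and $U\in\partial_B\Pi(z_c(w^*))$.
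\end{assumption}

The whole section rests on the next expansion. We shall apply it once with (P3) and once with \eqref{ss}.

\begin{lemma}\label{expand}
Fix $c>0$, and write $z,p$ and $z',p'$ for the values of $z_c,p_c$ at $w$ and $w'$. As $w,w'\to w^*$, uniformly over linear operators $U$ with $\|U\|\le1$,
\[
\nabla\cL_c(w')-\nabla\cL_c(w)=\cH_c(w,U)(w'-w)+O(\|r\|)+o(\|w'-w\|),
\]
where $r:=p'-p-U(z'-z)$.
\end{lemma}
\begin{proof}
The maps $G$ and $\nabla_x\cL_0$ are of class $C^1$, and $p'-p=O(\|w'-w\|)$. Hence
\begin{align*}
p'-p&=U\big(y'-y-c\cJ G(x)(x'-x)\big)+r+o(\|w'-w\|),\\
\nabla_x\cL_0(x',p')-\nabla_x\cL_0(x,p)&=\nabla^2_{xx}\cL_0(x,p)(x'-x)-\nabla G(x)(p'-p)+o(\|w'-w\|).
\end{align*}
Substitute the first line into the second, and both into \eqref{grad}.
\end{proof}

\begin{proposition}\label{sub}
Let Assumption \ref{a1}(ii) hold, fix $c\ge\bar c$, and put $\kappa:=2\|\cJ G(x^*)\|/\eta$. For every sufficiently small $\varepsilon>0$ there is $\delta_0>0$ such that, for $y\in\B_{\delta_0}(y^*)$, the function $\cL_c(\cdot,y)$ has a unique minimizer $\bfx_c(y)$ on $\B_\varepsilon(x^*)$. It satisfies
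\begin{equation}\label{calm}
\nabla_x\cL_c(\bfx_c(y),y)=0\qquad\text{and}\qquad\|\bfx_c(y)-x^*\|\le\kappa\|y-y^*\|.
\end{equation}
\end{proposition}
\begin{proof}
By (P2) and the continuity of $\cA_c$,
\begin{equation}\label{near}
\cA_c(w,U)\succeq\tfrac34\eta I\quad\text{for $w$ near $w^*$, $\zeta$ near $z_c(w^*)$ and $U\in\partial_B\Pi(\zeta)$}.
\end{equation}
Since $\cA_c$ is affine in $U$, this bound extends to convex combinations of such $U$. Apply Lemma \ref{expand} to $w=(x,y)$ and $w'=(x',y)$ with the operator $U$ of (P3), for which $r=0$. If $\varepsilon$ is small, we obtain
\[
\langle\nabla_x\cL_c(x',y)-\nabla_x\cL_c(x,y),\,x'-x\rangle\ge\tfrac12\eta\|x'-x\|^2
\]
for all $x,x'$ in the closure of $\B_\varepsilon(x^*)$ and all $y\in\B_\varepsilon(y^*)$. So $\cL_c(\cdot,y)$ is strongly convex on this closed ball. Its unique minimizer $x$ there satisfies $\langle\nabla_x\cL_c(x,y),x^*-x\rangle\ge0$. Moreover, $\nabla_x\cL_c(x^*,y)=\nabla G(x^*)(p_c(w^*)-p_c(x^*,y))$ by \eqref{grad}. Taking $x'=x^*$ and using that $\Pi$ is nonexpansive, we get
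\[
\tfrac12\eta\|x-x^*\|^2\le\langle\nabla_x\cL_c(x^*,y),x^*-x\rangle\le\|\cJ G(x^*)\|\,\|y-y^*\|\,\|x-x^*\|.
\]
This is the bound in \eqref{calm}. If $\delta_0\le\varepsilon$ and $\kappa\delta_0<\varepsilon$, then $x$ lies in the open ball, so the gradient vanishes at $x$.
\end{proof}

For $y$ near $y^*$ and $w=(\bfx_c(y),y)$, set
\begin{equation}\label{dual}
\nabla\vartheta_c(y):=c^{-1}(p_c(w)-y),\qquad
\V_c(y):=\{V_c(w,U)\mid U\in\partial_B\Pi(z_c(w))\}.
\end{equation}
These are formulas (3.6) and (3.10) of \cite{czz}. The first is the gradient of the local dual function $\vartheta_c(y)=\cL_c(\bfx_c(y),y)$, but we use only the formula. Note that $\nabla\vartheta_c(y^*)=0$, and that $\V_c(y)$ is well defined, nonempty and compact by \eqref{near} and (P2).

\begin{algorithm}[ht]
\caption{The second-order method of multipliers of \cite{czz}.}\label{alg}
Starting from $y^0\in\R^m\times\cZ$, with $c$ fixed, repeat for $k=0,1,\ldots$:
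\begin{enumerate}
\item solve the subproblem to obtain $x^{k+1}:=\bfx_c(y^k)$;
\item pick any $V^k\in\V_c(y^k)$;
\item set $y^{k+1}:=y^k-(V^k)^{-1}\nabla\vartheta_c(y^k)$.
\end{enumerate}
\end{algorithm}

The following estimate is \cite[Theorem 3.5]{czz}.

\begin{theorem}\label{newton}
Let Assumption \ref{a1}(ii) hold and fix $c\ge\bar c$. As $y\to y^*$, uniformly in $V\in\V_c(y)$,
\[
\nabla\vartheta_c(y)=V(y-y^*)+o(\|y-y^*\|).
\]
\end{theorem}
\begin{proof}
Let $w=(x,y)$ with $x=\bfx_c(y)$, and let $V=V_c(w,U)$ with $U\in\partial_B\Pi(z_c(w))$. Apply Lemma \ref{expand} with $w'=w^*$. By \eqref{ss} we have $r=o(\|w-w^*\|)$, so \eqref{grad} and \eqref{calm} give
\[
\begin{pmatrix}0\\ \nabla\vartheta_c(y)\end{pmatrix}
=\cH_c(w,U)\begin{pmatrix}x-x^*\\ y-y^*\end{pmatrix}+o(\|y-y^*\|).
\]
Multiply on the left by the block row $\big(U\cJ G(x)\cA_c(w,U)^{-1},\ I\big)$. This row is bounded by \eqref{near}, and its product with $\cH_c(w,U)$ is $(0,\ V)$.
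\end{proof}

The usual argument for Newton's method now gives \cite[Theorem 3.6]{czz}.

\begin{theorem}\label{conv}
Let Assumptions \ref{a1}(ii) and \ref{a2} hold, and fix any $c\ge\bar c$. There is $\delta>0$ such that, for every $y^0\in\B_\delta(y^*)$ and every choice of the operators $V^k$, Algorithm \ref{alg} is well defined, $(x^k,y^k)\to(x^*,y^*)$, and $\|y^{k+1}-y^*\|=o(\|y^k-y^*\|)$.
\end{theorem}
\begin{proof}
By Assumption \ref{a2}, $\V_c(y^*)$ is a compact set of invertible operators. By (P2), \eqref{calm} and the continuity of $V_c$, the elements of $\V_c(y)$ approach this set uniformly as $y\to y^*$. They are therefore invertible, with uniformly bounded inverses, for $y$ near $y^*$. By Theorem \ref{newton}, every successor $y^+=y-V^{-1}\nabla\vartheta_c(y)$ satisfies
\[
y^+-y^*=-V^{-1}\big(\nabla\vartheta_c(y)-V(y-y^*)\big)=o(\|y-y^*\|).
\]
Choose $\delta$ so small that $y^+$ is defined and $\|y^+-y^*\|\le\frac12\|y-y^*\|$ for $y\in\B_\delta(y^*)$. Then the iterates stay in this ball and converge to $y^*$ at the stated rate, and $x^k\to x^*$ by \eqref{calm}.
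\end{proof}

\begin{remark}\label{quad}
(a) Suppose that $\Pi_K$ is strongly semismooth and that the second derivatives of $f,h,g$ are Lipschitz near $x^*$. Then each remainder $o(t)$ in \eqref{ss} and Lemma \ref{expand} is $O(t^2)$, and the same proofs give $\|y^{k+1}-y^*\|=O(\|y^k-y^*\|^2)$.

(b) The choice of $\varepsilon$ does not affect the iteration near $y^*$. By \eqref{calm}, for $y$ close to $y^*$ the point $\bfx_c(y)$ is also the minimizer on any other fixed ball about $x^*$ on which $\cL_c(\cdot,y)$ is strictly convex, such as the ball of \cite[Proposition 3.1]{czz}.
\end{remark}

\section{The NLP, NLSOCP and NLSDP cases}\label{sec4}
From now on $K$ is a finite product of blocks. Each block is either the cone $\cS^n_+$ of positive semidefinite matrices, with the trace inner product, or a second-order cone
\[
\cQ=\{u=(\bar u,\dot u)\in\R^n\times\R\mid\dot u\ge\|\bar u\|\},\qquad n\ge1.
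\]
A nonnegative orthant is a product of copies of $\cS^1_+$, so this covers the three classes in \cite{czz} and any mixture of them.

\subsection{Preliminaries on the three classes}
Let $a,b\in K$ with $\langle a,b\rangle=0$, and put $D:=\cT_K(a)\cap b^\perp$. The curvature term $\sigma(u)$, $u\in\cZ$, is the sum over the blocks of
\[
\begin{cases}
2\langle b,ua^\dagger u\rangle&\text{for a semidefinite block},\\
(\dot b/\dot a)(\|\bar u\|^2-\dot u^2)&\text{for a second-order block with }\dot a=\|\bar a\|>0,\\
0&\text{for any other second-order block}.
\end{cases}
\]
Here $a,b,u$ stand for their components in the block, and $a^\dagger$ is the Moore--Penrose inverse. In the next definition, $a=g(x^*)$ and $b=\mu^*$, and the critical cone is
\[
\cC(x^*):=\{d\in\cX\mid\cJ h(x^*)d=0,\ \cJ g(x^*)d\in D\}.
\]

\begin{definition}[cf.\ \cite{robinson,br,sun06}]
\emph{Constraint nondegeneracy} holds at $x^*$ if
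\begin{equation}\label{nd}
\cJ G(x^*)\cX+\big(\{0\}\times\lin\cT_K(a)\big)=\R^m\times\cZ.
\end{equation}
The \emph{strong second-order sufficient condition} holds at $w^*$ if
\begin{equation}\label{ssosc}
\langle d,\nabla^2_{xx}\cL_0(w^*)d\rangle+\sigma(\cJ g(x^*)d)>0\qquad\text{for all }d\in\aff\cC(x^*)\setminus\{0\}.
\end{equation}
\end{definition}

\begin{remark}
The hypotheses of \cite{czz} imply these conditions in all three cases. For NLP, \eqref{nd} is the linear independence constraint qualification and $\sigma=0$. For NLSOCP the definitions are the same. For NLSDP, \cite[Definition 6.3]{czz} ranges over all multipliers, but \eqref{nd} alone makes the multiplier unique (Step 1 below). That definition then asks for positivity on a subspace containing $\aff\cC(x^*)$. It is printed with $-\sigma$ in place of $\sigma$, a sign that belongs to the convention $\mu\preceq0$. Since $\sigma\ge0$ on a semidefinite block, it implies \eqref{ssosc} with either sign.
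\end{remark}

Define the Jordan product on $\cZ$ blockwise, by $u\circ v:=\frac12(uv+vu)$ for matrices and $u\circ v:=(\dot u\bar v+\dot v\bar u,\langle u,v\rangle)$ for second-order blocks. It is bilinear and commutative. Write $L_uv:=u\circ v$. The next lemma expresses the objects above in an eigenbasis of these operators. The basis comes from the Peirce decomposition \cite{fk}, and Appendix \ref{app} gives a direct proof.

\begin{lemma}\label{coord}
Let $a,b\in K$ with $\langle a,b\rangle=0$. Then $a\circ b=0$, and $\cZ$ has an orthonormal basis $\{e_\ell\}$ with $L_ae_\ell=\alpha_\ell e_\ell$ and $L_be_\ell=\beta_\ell e_\ell$, where $\alpha_\ell,\beta_\ell\ge0$. With $u_\ell:=\langle u,e_\ell\rangle$,
\begin{itemize}
\item[\rm(a)] $\lin\cT_K(a)=(\ker L_a)^\perp$;
\item[\rm(b)] $\aff D=\{u\mid u_\ell=0\text{ whenever }\alpha_\ell=0<\beta_\ell\}$;
\item[\rm(c)] $\sigma(u)=\sum_{\alpha_\ell>0}(\beta_\ell/\alpha_\ell)u_\ell^2$ for $u\in\aff D$.
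\end{itemize}
\end{lemma}

\subsection{Main results}
Besides (P2), the following identity is all we need to know about $\partial_B\Pi_K$.

\begin{lemma}\label{identity}
Let $a,b\in K$ with $\langle a,b\rangle=0$, and let $c>0$. Every $W\in\partial_B\Pi_K(b-ca)$ satisfies
\begin{equation}\label{key}
cL_aW=L_b(I-W).
\end{equation}
\end{lemma}
\begin{proof}
By (P1) and Lemma \ref{coord}, $\Pi_K(\zeta)\circ(\Pi_K(\zeta)-\zeta)=0$ for all $\zeta\in\cZ$. At a point of differentiability, the product rule gives
\[
L_{\Pi_K(\zeta)-\zeta}\,\cJ\Pi_K(\zeta)=L_{\Pi_K(\zeta)}\big(I-\cJ\Pi_K(\zeta)\big).
\]
Let $\zeta\to b-ca$ along a sequence with $\cJ\Pi_K(\zeta)\to W$, and use $\Pi_K(b-ca)=b$.
\end{proof}

\begin{theorem}\label{main}
Conditions \eqref{nd} and \eqref{ssosc} imply Assumptions \ref{a1} and \ref{a2}. Consequently, for every sufficiently large fixed $c$, Algorithm \ref{alg} converges locally at a superlinear rate. The rate is quadratic if the second derivatives of $f,h,g$ are Lipschitz near $x^*$.
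\end{theorem}
\begin{proof}
Let $a=g(x^*)$ and $b=\mu^*$. All derivatives of $h$, $g$ and $G$ are taken at $x^*$. For $\Delta y=(\Delta\lambda,\Delta\mu)$,
\begin{equation}\label{dualnd}
\nabla G\,\Delta y=0\ \text{ and }\ L_a\Delta\mu=0\quad\Longrightarrow\quad\Delta y=0,
\end{equation}
because, by Lemma \ref{coord}(a), such a vector is orthogonal to both summands in \eqref{nd}.

\medskip\noindent{\bf Step 1: Assumption \ref{a1}(i).}
Every multiplier $y=(\lambda,\mu)$ satisfies $\nabla G\,y=\nabla f(x^*)$ and $L_a\mu=0$. Apply \eqref{dualnd} to the difference of two multipliers.

\medskip\noindent{\bf Step 2: Assumption \ref{a1}(ii).}
Let $U=\diag(I,W)\in\partial_B\Pi(z_c(w^*))$, so that $W\in\partial_B\Pi_K(b-ca)$. Taking adjoints in \eqref{key} gives $W(L_b+cL_a)=L_b$. Hence each $e_\ell$ with $\beta_\ell>0$ is an eigenvector of $W$ with eigenvalue $\beta_\ell/(\beta_\ell+c\alpha_\ell)$. Since $W$ is self-adjoint and its remaining eigenvalues are nonnegative, for $d\in\cX$ and $u=\cJ g\,d$ we have
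\[
\langle d,\cA_c(w^*,U)d\rangle\ge q_c(d):=\langle d,\nabla^2_{xx}\cL_0(w^*)d\rangle+c\|\cJ h\,d\|^2
+\sum_{\beta_\ell>0}\frac{\beta_\ell}{\alpha_\ell+\beta_\ell/c}\,u_\ell^2 .
\]
The form $q_c$ does not depend on $U$ and is nondecreasing in $c$.

We claim that $\lim_{c\to\infty}q_c(d)>0$ for $d\ne0$. By Lemma \ref{coord}(b), the limit is $+\infty$ unless $\cJ h\,d=0$ and $u\in\aff D$. In that case it equals the left-hand side of \eqref{ssosc} by Lemma \ref{coord}(c), and it remains to check that $d\in\aff\cC(x^*)$. Write $u=u'-u''$ with $u',u''\in D$. By \eqref{nd} there is $d''$ with $\cJ h\,d''=0$ and $\cJ g\,d''\in u''+\lin\cT_K(a)$. The convex cone $D$ contains $\lin\cT_K(a)$, since $b\in\ker L_a$. Thus both $d''$ and $d+d''$ lie in $\cC(x^*)$, which proves the claim.

The compact sets $\{d\mid\|d\|=1,\ q_c(d)\le0\}$ therefore decrease to the empty set as $c\to\infty$, so one of them is empty. That is, some $q_{\bar c}$ is positive definite, and we take $\eta$ to be its least eigenvalue.

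\medskip\noindent{\bf Step 3: Assumption \ref{a2}.}
Let $c\ge\bar c$ and let $U$ be as in Step 2. By \eqref{schur},
\[
-\langle\Delta y,V_c(w^*,U)\Delta y\rangle
=\big\langle\nabla G\,U\Delta y,\ \cA_c(w^*,U)^{-1}\nabla G\,U\Delta y\big\rangle
+c^{-1}\langle\Delta y,(I-U)\Delta y\rangle .
\]
Both terms are nonnegative. If both vanish, then $U\Delta y=\Delta y$ and $\nabla G\,\Delta y=0$. In particular $W\Delta\mu=\Delta\mu$, so $L_a\Delta\mu=0$ by \eqref{key}. Now \eqref{dualnd} gives $\Delta y=0$.

\medskip
Since $\Pi_K$ is strongly semismooth, the statements on convergence follow from Theorem \ref{conv} and Remark \ref{quad}(a).
\end{proof}

\begin{remark}
The conclusion of Step 2 is due to \cite{liuzhang} for NLSOCP and to \cite{ssz} for NLSDP, where the terms of $q_c$ come from the explicit form of $\partial_B\Pi_K$. The compactness argument is that of the classical Finsler--Debreu lemma. The splitting into two nonnegative terms in Step 3 is also the starting point in \cite{czz}. Identity \eqref{key} replaces what follows it there, namely a four-case analysis for NLSOCP and a block matrix computation for NLSDP.
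\end{remark}

\section{Conclusions}\label{sec5}
We have derived the convergence theorem of \cite{czz}, in its abstract and its three concrete forms, from the expansion in Lemma \ref{expand} and the identity in Lemma \ref{identity}. The proof also shows that the abstract theorem holds with semismoothness in place of strong semismoothness, that the three kinds of constraints may be mixed, and that the rate for these cones is quadratic when the Hessians are Lipschitz. As in \cite{czz}, the result is local and the subproblems are solved exactly.

\appendix
\section{Proof of Lemma \ref{coord}}\label{app}
All the assertions split over the blocks of $K$, so we consider a single block.

\medskip\noindent{\bf A semidefinite block.}
From $\langle a,b\rangle=0$ we get $ab=ba=0$, and so $a\circ b=0$. After an orthogonal change of coordinates, $a=\diag(a_i)$ and $b=\diag(b_i)$ with $a_i,b_i\ge0$ and $a_ib_i=0$. Then
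\[
(L_au)_{ij}=\tfrac12(a_i+a_j)u_{ij},\qquad(L_bu)_{ij}=\tfrac12(b_i+b_j)u_{ij},
\]
so the standard orthonormal basis of the symmetric matrices is a common eigenbasis. The cone $\cT_K(a)$ consists of the matrices whose principal submatrix on $\{i\mid a_i=0\}$ is positive semidefinite. This gives (a). Such a matrix is orthogonal to $b$ exactly when the rows and columns of that submatrix with $b_i>0$ vanish, and taking the span gives (b). Finally, since $a_ib_i=0$, the sum in (c) is
\[
\sum_{(i,j):\,a_i+a_j>0}\frac{b_i+b_j}{a_i+a_j}\,u_{ij}^2
=2\sum_{i:\,a_i>0}\sum_j\frac{b_j}{a_i}\,u_{ij}^2=2\langle b,ua^\dagger u\rangle .
\]

\medskip\noindent{\bf A second-order block.}
There is a unit vector $\omega\in\R^n$ such that, with $v_1:=\frac12(\omega,1)$ and $v_2:=\frac12(-\omega,1)$,
\[
a=a_1v_1+a_2v_2,\quad b=b_1v_1+b_2v_2,\qquad a_1\ge a_2\ge0,\quad b_1,b_2\ge0,\quad a_1b_1=a_2b_2=0.
\]
Indeed, if $a\ne0$, choose $\omega$ with $\bar a=\|\bar a\|\omega$, and otherwise choose it with $\bar b=\|\bar b\|\omega$. When $a$ and $b$ are both nonzero, $\langle a,b\rangle=0$ and the Cauchy--Schwarz inequality force $a=\dot a(\omega,1)$ and $b=\dot b(-\omega,1)$.

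On the mutually orthogonal subspaces $\R v_1$, $\R v_2$ and $\omega^\perp\times\{0\}$, the operator $L_a$ is multiplication by $a_1$, $a_2$ and $\dot a=\frac12(a_1+a_2)$, respectively, and likewise for $L_b$. This gives the basis and $a\circ b=0$. The cone $\cT_K(a)$ is the whole space if $a_2>0$, the half-space $\{u\mid\langle v_2,u\rangle\ge0\}$ if $a_1>a_2=0$, and $\cQ$ if $a=0$. This gives (a).

If $b=0$, then $D\supseteq\cQ$ spans the whole space. If $a=0\ne b$, then $D=\cQ\cap b^\perp$ is generated by those $v_i$ with $b_i=0$, and so spans $\ker L_b$. In both cases (b) holds and both sides of (c) vanish. If $a$ and $b$ are both nonzero, then $D=v_2^\perp=\{u\mid\dot u=\langle\omega,\bar u\rangle\}$, which is (b). On this subspace the sum in (c) equals
\[
(\dot b/\dot a)\big(\|\bar u\|^2-\langle\omega,\bar u\rangle^2\big)=(\dot b/\dot a)\big(\|\bar u\|^2-\dot u^2\big)=\sigma(u).
\]
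The lemma is proved. \qed

\end{document}
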